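\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\T}{\mathbb{T}^d}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\TV}{TV}

\title{Quasi-Analyticity Is the Smoothness Threshold for Root-$n$ Inference\\ on a Root Density over Large Fourier Ellipsoids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\allowdisplaybreaks
\maketitle

\begin{abstract}
The square root of a density is a pathwise differentiable $L^2$-valued parameter. Each of its Hilbert--Schmidt transformations has an efficient influence function with uniformly bounded variance. We determine how much smoothness turns this into root-$n$ inference when the density is positive almost everywhere but not bounded away from zero. Our models place the root density on the $d$-dimensional torus in a Fourier ellipsoid with weights $e^{\omega(|j|)}$, where $\omega$ is increasing and concave and $\omega(e^x)$ is convex. The threshold is the Denjoy--Carleman condition $\int_1^\infty\omega(t)t^{-2}dt=\infty$. When it holds, a one-step estimator is efficient uniformly over an ellipsoid of any radius. When it fails and the radius exceeds a constant depending only on $\omega$ and $d$, no nonzero bounded linear functional of the root density has an estimator that is root-$n$ consistent at every distribution in the model. This happens even in Gevrey classes, where the entire function can be estimated at the parametric rate up to logarithms. In all of these failing models, one Fourier coefficient is as hard to estimate as the entire function, up to a power of the logarithm of the effective dimension. For Sobolev ellipsoids of such a radius and any order $s>0$, the exact minimax rate is $(n\log n)^{-s/(2s+d)}$.
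\end{abstract}

\section{Introduction}

Much of modern semiparametric inference follows a common recipe. One verifies that a parameter is pathwise differentiable, computes its efficient influence function (EIF), and uses it to correct an initial estimator \citep{bickel1993,chernozhukov2018}. A finite information bound does not by itself make the recipe work \citep{ritov1990}, but a modest amount of smoothness usually does. Nuisance estimators that converge faster than $n^{-1/4}$ suffice in many problems. For smooth integral functionals of a univariate density, the sharp requirement is one quarter of a derivative \citep{bickel1988,birge1995,laurent1996}.

\citet{luedtke2024} extended this recipe to parameters with values in a Hilbert space. When such a parameter has no EIF, they offer two procedures. The first estimates it in norm, at rate $n^{-u/(2u+1)}$ over an ellipsoid of order $u$. The second composes it with a Hilbert--Schmidt operator, which always produces a parameter that has an EIF. This gives confidence sets that shrink at rate $n^{-1/2}$ in a weaker norm, similar in spirit to those of \citet{castillo2013}. Both guarantees assume that remainder and drift terms are negligible. It is natural to ask how thin the ellipsoid must be for the second guarantee to hold without that assumption.

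In this work, we answer this question for the root density, an example from Appendix~A of their paper. It appears to be the most favorable case. The parameter determines the distribution, so the ellipsoid constrains every nuisance function. The parameter is an isometry for the Hellinger distance, so their Lipschitz criterion for differentiability holds globally. Its derivative has norm $1/2$ at every distribution, so the information bound calls for no lower bound on the density. Nevertheless, we find that no finite number of derivatives is enough, and neither is infinite differentiability. Within a regular family of Fourier ellipsoids on the torus, root-$n$ inference is possible at every radius exactly when the ellipsoids are quasi-analytic.

The criterion can also be stated as a rate condition. Let $\varepsilon_n$ be the usual nonparametric rate for the entire root density. In dimension one, the familiar requirement $\varepsilon_n=o(n^{-1/4})$ is replaced by
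\begin{equation}\label{eq:series1}
\sum_n (n\varepsilon_n)^{-2}=\infty .
\end{equation}
Thus, within our family, $\varepsilon_n^2\asymp n^{-1}\log n\,\log\log n$ is fast enough and $\varepsilon_n^2\asymp n^{-1}\log n\,(\log\log n)^2$ is not.

The closest earlier results concern nonsmooth functionals. In Gaussian white noise, the $L^1$ norm of a signal of smoothness $s$ has minimax rate $(n\log n)^{-s/(2s+1)}$ over Besov balls with finite integrability index \citep{lepski1999,han2020lr}; see also \citet{cai2011}. That difficulty comes from sign changes of the signal, and it disappears when the signal is known to be nonnegative. Small probabilities cause a related difficulty for power sums and Hellinger distances on large alphabets \citep{jiao2015,han2016}. For the entropy of a density that may vanish, \citet{han2020ent} obtain the rate $(n\log n)^{-s/(s+d)}+n^{-1/2}$, with an upper bound that requires $s\le2$. Root-$n$ estimators of divergences are available when densities are bounded below \citep{krishnamurthy2014} or satisfy conditions that control their low-density regions \citep{berrett2023}. Our lower bounds use the method of nearly indistinguishable mixtures from the work on nonsmooth functionals. We are not aware of an earlier result in which quasi-analyticity decides whether an information bound can be attained.

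Our contributions are the following. Each concerns the ellipsoids defined in Section~\ref{sec:model}.
\begin{enumerate}
\item For quasi-analytic ellipsoids of any radius, we give a one-step estimator that is uniformly efficient, along with uniformly valid confidence sets.
\item For all other ellipsoids of large enough radius, we show that no nonzero bounded linear functional can be estimated at rate $n^{-1/2}$. Every estimator fails at some fixed distribution, so the result also applies to pointwise asymptotics.
\item In that case we determine the minimax rate up to a power of the logarithm of the effective dimension. For Gevrey classes this is a power of $\log\log n$.
\item For Sobolev ellipsoids of large enough radius, we determine the rate up to constants for every order and dimension.
\end{enumerate}
The proofs are collected in the appendix.

\section{The root density and its one-step estimator}\label{sec:setup}

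\subsection{Notation and model}\label{sec:model}

We observe $n$ independent draws from a distribution $P$ on $\T=\R^d/\mathbb{Z}^d$ with Lebesgue density $q^2$, where $q\ge0$. The empirical distribution is $P_n$. The parameter is $\nu(P):=q$, viewed in $\cH:=L^2(\T)$ with norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$. We write $c_j(f)$, $j\in\mathbb{Z}^d$, for the Fourier coefficients of $f$, and $|\cdot|$ for both the Euclidean norm and Lebesgue measure. Positive constants $c$ and $C$ may change between occurrences and never depend on $n$ or $P$.

A \emph{weight} is a continuous, strictly increasing, concave function $\omega$ on $[0,\infty)$ such that $\omega(0)=0$ and $x\mapsto\omega(e^x)$ is convex. Conditions of this kind are standard in the theory of ultradifferentiable functions \citep{braun1990}. For $L>1$, define
\[
\|f\|_\omega^2:=\sum_{j\in\mathbb{Z}^d}e^{2\omega(|j|)}|c_j(f)|^2,\qquad
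\cP(\omega,L):=\{P:\ q>0\text{ a.e.},\ \|q\|_\omega<L\}.
\]
We call $\omega$ \emph{quasi-analytic} if
\begin{equation}\label{eq:QA}
\int_1^\infty\frac{\omega(t)}{t^2}\,dt=\infty .
\end{equation}

Let $K_n$ solve $K_n^de^{2\omega(K_n)}=n$, and put
\[
\varepsilon_n:=(K_n^d/n)^{1/2}=e^{-\omega(K_n)} .
\]
Then $K_n\to\infty$ and $\varepsilon_n\to0$. We refer to $K_n^d$ as the effective dimension.

We use the following result on Hellinger estimation \citep{birge2006}. For every linear space $V\subset\cH$ with $1\le\dim V<\infty$, there is an estimator $\bar q$ such that $E\|\bar q-q\|^2\le C\{\dist(q,V)^2+\dim(V)/n\}$ for every root density $q$, where $C$ is universal. Taking $V$ to be the space $V_n$ of real trigonometric polynomials with frequencies $|j|\le K_n$ gives
\begin{equation}\label{eq:birge}
\sup_{P\in\cP(\omega,L)}E\|\bar q-q\|^2\le C\varepsilon_n^2 .
\end{equation}

\subsection{Pathwise differentiability}

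Let $\Gamma$ be a Hilbert--Schmidt operator from $\cH$ to a separable Hilbert space $\cV$. It has a kernel $\gamma:\T\to\cV$ with $\Gamma f=\int\gamma f$ and $\int\|\gamma\|_\cV^2=\|\Gamma\|_\HS^2$. One example is a linear functional $\langle\cdot,h\rangle$, which gives the Hellinger affinity when $h$ is a root density. Another is the operator $\Gamma_\beta f=\sum_k\beta_k\langle f,h_k\rangle h_k$ of \citet[Section~5.2]{luedtke2024}, where $(h_k)$ is an orthonormal basis and $\beta$ is square summable. The next lemma confirms that their calculation for the root density applies in our model.

\begin{lemma}[Efficient influence function]\label{lem:eif}
The model $\cP(\omega,L)$ is locally nonparametric. At each of its elements, $\Gamma\circ\nu$ is pathwise differentiable with EIF
\[
\phi_q(z):=\frac{\gamma(z)}{2q(z)}-\frac{\Gamma q}{2}.
\]
The covariance operator of $\phi_q$ is $\Sigma_q:=(\Gamma\Gamma^*-\Gamma q\otimes\Gamma q)/4$, which has trace at most $\|\Gamma\|_\HS^2/4$.
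\end{lemma}

The information bound is therefore uniformly bounded, continuous in the Hellinger distance, and unaffected by $\omega$ and $L$.

\subsection{Cross-fitted one-step estimation}\label{sec:est}

Suppose that $n$ is even, discarding an observation otherwise, and split the sample into two halves. From half $i\in\{1,2\}$, compute the estimator $\bar q$ based on $V_n$ and let $\check q^i$ be its orthogonal projection onto $V_n$. We lift this estimate away from zero by setting
\[
\eta_n:=\frac{K_n^d\log n}{n^{1/2}},\qquad
\hat q^i:=\frac{\max(\check q^i,0)+2\eta_n}{\|\max(\check q^i,0)+2\eta_n\|}.
\]
With $P_n^i$ the empirical distribution of the other half, the one-step estimator of $\Gamma q$ is
\[
\widetilde\nu_n:=\frac12\sum_{i=1}^2\big[\Gamma\hat q^i+P_n^i\phi_{\hat q^i}\big].
\]
For $\Gamma=\Gamma_\beta$, this is the center of the confidence set of \citet{luedtke2024}, with a particular initial estimator.

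\subsection{The smoothness threshold}

Our main result combines the guarantees of Section~\ref{sec:qa} with the lower bounds of Section~\ref{sec:nqa}.

\begin{theorem}[Threshold for root-$n$ estimation]\label{thm:main}
For any weight $\omega$ and dimension $d$, the following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item $\omega$ is quasi-analytic;
\item $\sum_n n^{-1}(n\varepsilon_n^2)^{-1/d}=\infty$;
\item for every $L>1$ and Hilbert--Schmidt $\Gamma$, the estimator $\widetilde\nu_n$ is asymptotically linear with the efficient influence function, uniformly over $\cP(\omega,L)$;
\item for every $L>1$, there are a nonzero $h\in\cH$ and estimators $T_n$ such that $T_n-\langle q,h\rangle=O_p(n^{-1/2})$ at each fixed $P\in\cP(\omega,L)$.
\end{enumerate}
\end{theorem}

When $d=1$, statement (ii) is \eqref{eq:series1}. Statement (iv) asks for neither uniformity nor regularity, and it allows the most convenient functional to be chosen. The theorem says that even this much forces the one-step estimator to be uniformly efficient for every $\Gamma$.

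\section{Examples of weights}

\begin{example}[Sobolev]\label{ex:sob}
Let $\omega(t)=s\log(1+t)$ with $s>0$. Then $\varepsilon_n\asymp n^{-s/(2s+d)}$, and \eqref{eq:QA} fails for every $s$. Up to equivalence of norms, these are the ellipsoids of \citet{luedtke2024} for the trigonometric basis and $u=s/d$.
\end{example}

\begin{example}[Gevrey and analytic]\label{ex:gev}
Let $\omega(t)=t^\lambda$ with $0<\lambda\le1$. All root densities in the model are infinitely differentiable, and $\varepsilon_n\asymp n^{-1/2}(\log n)^{d/(2\lambda)}$. Condition \eqref{eq:QA} holds only in the analytic case $\lambda=1$.
\end{example}

\begin{example}[Nearly analytic]\label{ex:near}
Let $\omega(t)=\int_0^t\{\log(e^{\lambda+1}+x)\}^{-\lambda}dx\sim t/(\log t)^\lambda$ with $\lambda>0$. Then $K_n\asymp\log n\,(\log\log n)^\lambda$, and \eqref{eq:QA} holds if and only if $\lambda\le1$.
\end{example}

\section{Guarantees and inference when the weight is quasi-analytic}\label{sec:qa}

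Fix $\alpha\in(0,1)$. For a unit vector $q\in\cH$, let $\mathbb{H}_q$ be centered Gaussian in $\cV$ with covariance $\Sigma_q$, and let $\zeta(q)$ be the $(1-\alpha)$-quantile of $\|\mathbb{H}_q\|_\cV$. Let $\mathcal{C}_n$ be the closed ball with center $\widetilde\nu_n$ and radius $n^{-1/2}\zeta(\hat q^1)$.

\begin{theorem}[Uniform efficiency and coverage]\label{thm:upper}
Suppose that $\omega$ is quasi-analytic, $L>1$, and $\Gamma$ is Hilbert--Schmidt. For every $\delta>0$,
\[
\sup_{P\in\cP(\omega,L)}P^n\big\{n^{1/2}\|\widetilde\nu_n-\Gamma q-P_n\phi_q\|_\cV>\delta\big\}\to0 .
\]
If $\Gamma$ has rank at least two, then also $\sup_{P\in\cP(\omega,L)}|P^n\{\Gamma q\in\mathcal{C}_n\}-(1-\alpha)|\to0$.
\end{theorem}

The rank condition serves only to exclude $\Sigma_q=0$. The proof starts from the exact form of the remainder,
\begin{equation}\label{eq:rem}
\Gamma\hat q+P\phi_{\hat q}-\Gamma q=\frac12\int\gamma\,\frac{(\hat q-q)^2}{\hat q}.
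\end{equation}
The integrand is of second order where $q$ is large, but only of first order where $q$ is as small as the estimation error. What matters is therefore the volume of the region where $q$ is small. By the Denjoy--Carleman theorem, no root density in a quasi-analytic ellipsoid vanishes to infinite order. Compactness turns this into a uniform polynomial bound on the volume, which makes \eqref{eq:rem} negligible.

\section{Lower bounds when the weight is not quasi-analytic}\label{sec:nqa}

\subsection{Lower bounds for estimation}

Define
\[
L_0:=\inf\big\{\|f\|_\omega:\ f\ge0,\ \|f\|=1,\ f=0\text{ on some nonempty open set}\big\}.
\]
This constant depends only on $\omega$ and $d$, and it is finite when \eqref{eq:QA} fails (Lemma~\ref{lem:cutoff}). Our lower bounds require $L>L_0$. Some condition on the radius is needed in general, since a smooth ellipsoid with $L$ close to one contains only densities that are bounded away from zero. For large $n$, let
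\[
\rho_n:=\begin{cases}(n\log n)^{-s/(2s+d)}&\text{for the Sobolev weight of order }s,\\[2pt]
\varepsilon_n(\log K_n)^{-(d+1)/2}&\text{for any other weight.}\end{cases}
\]
In both cases $n^{1/2}\rho_n\to\infty$.

\begin{theorem}[Lower bound for every linear functional]\label{thm:lower}
Suppose that $\omega$ is not quasi-analytic, $L>L_0$, and $h\in\cH$ is nonzero.
\begin{enumerate}[label=(\roman*)]
\item For every $\delta>0$ there is a $c>0$ such that
\[
\liminf_{n\to\infty}\ \inf_{T_n}\sup_{P\in\cP(\omega,L)}P^n\{|T_n-\langle q,h\rangle|>c\rho_n\}\ge1-\delta .
\]
\item For every sequence of estimators $T_n$ and every positive sequence $a_n\to0$, there is a fixed $P_0\in\cP(\omega,L)$ such that
\[
\limsup_{n\to\infty}P_0^n\{|T_n-\langle\nu(P_0),h\rangle|>a_n\rho_n\}=1 .
\]
\end{enumerate}
\end{theorem}

By \eqref{eq:birge}, the plug-in estimator $\langle\bar q,h\rangle$ attains the rate $\varepsilon_n$. Under the conditions of the theorem, no bias correction of any order can improve on this rate by more than a factor of $(\log K_n)^{(d+1)/2}$.

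The proof starts from a root density that vanishes on a cube and fills the cube with many faint bumps. The functional is linear in their amplitudes, but the data depend on an amplitude only through a count whose mean is proportional to its square. We construct priors on the amplitudes that have different means and give nearly the same law to the counts. A Baire category argument then yields a single almost everywhere positive density at which a given estimator fails.

\subsection{Lower bounds for confidence sets}

\begin{corollary}[No root-$n$ confidence sets]\label{cor:cs}
Suppose that $\omega$ is not quasi-analytic, $L>L_0$, and $\Gamma\ne0$. Let $\mathcal{B}_n$ be a ball in $\cV$ with data-dependent center and radius. If its radius is $O_p(n^{-1/2})$ at each $P\in\cP(\omega,L)$, then there is a $P_0\in\cP(\omega,L)$ with $\liminf_nP_0^n\{\Gamma\nu(P_0)\in\mathcal{B}_n\}=0$.
\end{corollary}

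This does not contradict the results of \citet{luedtke2024}. It shows that their conditions on the remainder and drift terms cannot hold throughout such a model, whatever initial estimator and nonzero $\beta$ are used.

\subsection{Other Hellinger-Lipschitz parameters}

The same threshold governs integral functionals that have a nonzero linear term in the root density at zero.

\begin{corollary}[Integral functionals]\label{cor:phi}
Let $h\ne0$ be bounded, let $\Phi:[0,\infty)\to\R$ have bounded first and second derivatives, and let $\omega$ be a weight with $\omega(t)/\log t\to\infty$. The following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item for every $L>1$, some estimator of $\int h\,\Phi(q)$ is root-$n$ consistent at each $P\in\cP(\omega,L)$;
\item $\Phi'(0)=0$ or $\omega$ is quasi-analytic.
\end{enumerate}
\end{corollary}

\section{Study of the attainable rates in our examples}\label{sec:rates}

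Throughout this section, $L>L_0$ whenever the weight is not quasi-analytic.

\medskip\noindent\textbf{Example~\ref{ex:sob}} (continued). Here the lower bound is sharp.

\begin{theorem}[Exact rate over Sobolev ellipsoids]\label{thm:sob}
Let $\omega(t)=s\log(1+t)$ with $s>0$, and let $L>L_0$. There is an $\cH$-valued estimator $q_n^\dagger$ such that, for all Hilbert--Schmidt $\Gamma$ and all large $n$,
\[
\sup_{P\in\cP(\omega,L)}E\|\Gamma q_n^\dagger-\Gamma q\|_\cV^2\le C\|\Gamma\|_\HS^2\,(n\log n)^{-2s/(2s+d)},
\]
where $C$ depends only on $s$, $d$ and $L$. For each nonzero $\Gamma$, the minimax root mean squared error for $\Gamma q$ is of order $(n\log n)^{-s/(2s+d)}$.
\end{theorem}

With $u=s/d$, the best rate in any of the weak norms $\|\Gamma_\beta(\cdot)\|$ is thus $(n\log n)^{-u/(2u+1)}$. This improves on the strong-norm rate $n^{-u/(2u+1)}$ only by a logarithmic factor, however quickly $\beta$ decays.

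The estimator has two parts. The first is a Lipschitz map that reconstructs a nonnegative function, to high order, from the square roots of finitely many cell probabilities. It takes the place of a higher-order kernel and so allows every $s>0$. The second estimates this map with small bias from the cell counts.

\medskip\noindent\textbf{Example~\ref{ex:gev}} (continued). For $\lambda<1$, the minimax rate for each nonzero $\Gamma$ lies between
\[
n^{-1/2}(\log n)^{d/(2\lambda)}(\log\log n)^{-(d+1)/2}\qquad\text{and}\qquad n^{-1/2}(\log n)^{d/(2\lambda)} .
\]
As $\lambda\uparrow1$, the exponent of $\log n$ tends to $d/2$. At $\lambda=1$ it drops to zero.

\medskip\noindent\textbf{Example~\ref{ex:near}} (continued). Take $d=1$. For $\lambda=1$, the one-step estimator is uniformly efficient. For $\lambda=2$, no Fourier coefficient can be estimated faster than $(\log n/n)^{1/2}$ in the minimax sense. The rates $\varepsilon_n$ in these two models differ only by a factor of $(\log\log n)^{1/2}$.

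\section{Discussion}

Our lower bounds have no counterpart in the usual Gaussian approximation. For sufficiently smooth univariate densities that are bounded below, density estimation is asymptotically equivalent to observing $q$ in white noise \citep{nussbaum1996}. In that experiment, $\langle q,h\rangle$ has an unbiased estimator with variance $\|h\|^2/(4n)$ and no smoothness is needed. The equivalence is known to fail for small densities in H\"older classes \citep{ray2019}. Theorem~\ref{thm:lower} shows that the two experiments give different rates for linear functionals over every large ellipsoid in our family that is not quasi-analytic.

Three questions remain open. First, outside the Sobolev case, our upper and lower rates differ by $(\log K_n)^{(d+1)/2}$, and we do not know which is closer to the truth. Second, we have not characterized the radii $L\le L_0$ at which root-$n$ estimation is possible when \eqref{eq:QA} fails. Third, our estimators use knowledge of $\omega$ and were not designed for ease of computation. Adaptive and practical versions would be useful.

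\begin{thebibliography}{99}\small
\bibitem[Berrett and Samworth(2023)]{berrett2023} Berrett, T. B. and R. J. Samworth (2023). Efficient functional estimation and the super-oracle phenomenon. \emph{Ann. Statist.} 51.
\bibitem[Bickel et~al.(1993)]{bickel1993} Bickel, P. J., C. A. J. Klaassen, Y. Ritov, and J. A. Wellner (1993). \emph{Efficient and Adaptive Estimation for Semiparametric Models}. Johns Hopkins University Press.
\bibitem[Bickel and Ritov(1988)]{bickel1988} Bickel, P. J. and Y. Ritov (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. \emph{Sankhy\=a A} 50.
\bibitem[Birg\'e(2006)]{birge2006} Birg\'e, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 42.
\bibitem[Birg\'e and Massart(1995)]{birge1995} Birg\'e, L. and P. Massart (1995). Estimation of integral functionals of a density. \emph{Ann. Statist.} 23.
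\bibitem[Braun et~al.(1990)]{braun1990} Braun, R. W., R. Meise, and B. A. Taylor (1990). Ultradifferentiable functions and Fourier analysis. \emph{Results Math.} 17.
\bibitem[Cahill et~al.(2016)]{cahill2016} Cahill, J., P. G. Casazza, and I. Daubechies (2016). Phase retrieval in infinite-dimensional Hilbert spaces. \emph{Trans. Amer. Math. Soc. Ser. B} 3.
\bibitem[Cai and Low(2011)]{cai2011} Cai, T. T. and M. G. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39.
\bibitem[Carbery et~al.(1999)]{carbery1999} Carbery, A., M. Christ, and J. Wright (1999). Multidimensional van der Corput and sublevel set estimates. \emph{J. Amer. Math. Soc.} 12.
\bibitem[Castillo and Nickl(2013)]{castillo2013} Castillo, I. and R. Nickl (2013). Nonparametric Bernstein--von Mises theorems in Gaussian white noise. \emph{Ann. Statist.} 41.
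\bibitem[Chernozhukov et~al.(2018)]{chernozhukov2018} Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and J. Robins (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econom. J.} 21.
\bibitem[Han et~al.(2016)]{han2016} Han, Y., J. Jiao, and T. Weissman (2016). Minimax rate-optimal estimation of divergences between discrete distributions. arXiv:1605.09124.
\bibitem[Han et~al.(2020a)]{han2020lr} Han, Y., J. Jiao, and R. Mukherjee (2020a). On estimation of $L_r$-norms in Gaussian white noise models. \emph{Probab. Theory Related Fields} 177.
\bibitem[Han et~al.(2020b)]{han2020ent} Han, Y., J. Jiao, T. Weissman, and Y. Wu (2020b). Optimal rates of entropy estimation over Lipschitz balls. \emph{Ann. Statist.} 48.
\bibitem[Ingham(1934)]{ingham1934} Ingham, A. E. (1934). A note on Fourier transforms. \emph{J. London Math. Soc.} 9.
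\bibitem[Jiao et~al.(2015)]{jiao2015} Jiao, J., K. Venkat, Y. Han, and T. Weissman (2015). Minimax estimation of functionals of discrete distributions. \emph{IEEE Trans. Inform. Theory} 61.
\bibitem[Krishnamurthy et~al.(2014)]{krishnamurthy2014} Krishnamurthy, A., K. Kandasamy, B. P\'oczos, and L. Wasserman (2014). Nonparametric estimation of R\'enyi divergence and friends. arXiv:1402.2966.
\bibitem[Laurent(1996)]{laurent1996} Laurent, B. (1996). Efficient estimation of integral functionals of a density. \emph{Ann. Statist.} 24.
\bibitem[Lepski et~al.(1999)]{lepski1999} Lepski, O., A. Nemirovski, and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113.
\bibitem[Luedtke and Chung(2024)]{luedtke2024} Luedtke, A. and I. Chung (2024). One-step estimation of differentiable Hilbert-valued parameters. \emph{Ann. Statist.} 52. Section references are to arXiv:2303.16711.
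\bibitem[Nussbaum(1996)]{nussbaum1996} Nussbaum, M. (1996). Asymptotic equivalence of density estimation and Gaussian white noise. \emph{Ann. Statist.} 24.
\bibitem[Ray and Schmidt-Hieber(2019)]{ray2019} Ray, K. and J. Schmidt-Hieber (2019). Asymptotic nonequivalence of density estimation and Gaussian white noise for small densities. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 55.
\bibitem[Ritov and Bickel(1990)]{ritov1990} Ritov, Y. and P. J. Bickel (1990). Achieving information bounds in non and semiparametric models. \emph{Ann. Statist.} 18.
\bibitem[Rudin(1987)]{rudin1987} Rudin, W. (1987). \emph{Real and Complex Analysis}, 3rd ed. McGraw-Hill.
\end{thebibliography}

\appendix
\setcounter{equation}{0}\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{lemma}{0}\renewcommand{\thelemma}{S\arabic{lemma}}

\section{Proofs and supporting lemmas}

\subsection{Proofs for Section~\ref{sec:setup}}

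Let $\|f\|_A:=\sum_je^{\omega(|j|)}|c_j(f)|\ge\|f\|_\omega$. A weight is increasing and subadditive, so Young's convolution inequality gives
\begin{equation}\label{eq:mult}
\|\chi f\|_\omega\le\|\chi\|_A\|f\|_\omega .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:eif}]
Let $g$ be a trigonometric polynomial with $Pg=0$. By \eqref{eq:mult}, the root densities proportional to $q(1+\epsilon g/2)$ lie in the model for small $\epsilon$. They form a submodel with score $g$. Such scores are dense in $L_0^2(P)$, so the model is locally nonparametric.

Quadratic mean differentiability says that $\nu$ has derivative $g\mapsto gq/2$. For $e\in\cV$ and $g\in L_0^2(P)$, we have $\langle\Gamma(gq/2),e\rangle_\cV=P[g\langle\phi_q,e\rangle_\cV]$. Since $P\phi_q=0$, this identifies $\phi_q$ as the EIF. Because $q>0$ a.e., the variance of $\langle\phi_q,e\rangle_\cV$ is $(\|\Gamma^*e\|^2-\langle\Gamma q,e\rangle_\cV^2)/4$.
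\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Define $K_y$ for real $y\ge1$ by $\log y=d\log K_y+2\omega(K_y)$. The series in (ii) is $\sum_n(nK_n)^{-1}$, which converges if and only if $\int^\infty(yK_y)^{-1}dy$ does. Substituting $t=K_y$ turns this integral into $\int^\infty\{d/t+2\omega'(t)\}t^{-1}dt$. By Tonelli's theorem, $\int_1^\infty\omega(t)t^{-2}dt=\omega(1)+\int_1^\infty\omega'(t)t^{-1}dt$. Hence (i) and (ii) are equivalent.

Theorem~\ref{thm:upper} shows that (i) implies (iii), and (iii) clearly implies (iv). If (i) fails, take $L>L_0$ and apply Theorem~\ref{thm:lower}(ii) with $a_n=(n^{1/2}\rho_n)^{-1/2}$. Since $n^{1/2}a_n\rho_n\to\infty$, statement (iv) fails.
\end{proof}

\subsection{Proofs for Section~\ref{sec:qa}}

The slopes of the convex function $x\mapsto\omega(e^x)$ either stay bounded or tend to infinity. In the first case $\omega(t)=O(\log t)$ and \eqref{eq:QA} fails. In the second, $\omega(t)/\log t\to\infty$. Every quasi-analytic weight is therefore of the second kind.

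\begin{lemma}[Initial estimator]\label{lem:pilot}
If $\omega(t)/\log t\to\infty$, then $\eta_n=n^{-1/2+o(1)}$. Moreover, with probability tending to one uniformly over $\cP(\omega,L)$,
\begin{equation}\label{eq:good}
|\hat q^i-q|\le C\eta_n\quad\text{and}\quad\hat q^i\ge(q+\eta_n)/2\qquad\text{on }\T,\text{ for }i=1,2.
\end{equation}
\end{lemma}

\begin{proof}
The first claim holds because $K_n=n^{o(1)}$. For large $n$ and all $t\ge K_n$, convexity gives $\omega(t)\ge\omega(K_n)+d\log(t/K_n)$. Thus $\sum_{|j|>K_n}e^{-2\omega(|j|)}\le CK_n^d\varepsilon_n^2$. Applying Cauchy--Schwarz separately to the low and high frequencies,
\[
\|\check q^i-q\|_\infty\le CK_n^{d/2}(\|\bar q-q\|+\varepsilon_n).
\]
By \eqref{eq:birge}, which also holds for a half sample, the right side has second moment at most $CK_n^{2d}/n$. Hence $\|\check q^i-q\|_\infty\le\eta_n$ except with probability $C/(\log n)^2$.

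On that event, $f:=\max(\check q^i,0)+2\eta_n$ satisfies $q+\eta_n\le f\le q+3\eta_n$, so $1\le\|f\|\le1+3\eta_n$. Since $\|q\|_\infty\le C$, this gives \eqref{eq:good} for large $n$.
\end{proof}

Let $\mathcal{Q}:=\{q\ge0:\|q\|=1,\ \|q\|_\omega\le L\}$.

\begin{lemma}[Volume of the low-density region]\label{lem:sublevel}
If $\omega$ is quasi-analytic, then $\mathcal{Q}$ is compact in $\cH$, and there is an $a\in(0,1]$ such that $|\{q\le t\}|\le Ct^a$ for all $q\in\mathcal{Q}$ and $t\in(0,1]$.
\end{lemma}

\begin{proof}
We use two classical results.
\begin{itemize}
\item \emph{Denjoy--Carleman theorem} \citep[Theorem~19.11]{rudin1987}. Suppose that $A_0=1$, $A_m^2\le A_{m-1}A_{m+1}$, and $\int_1^\infty r^{-2}\log(\sup_mr^m/A_m)\,dr=\infty$. Let $g\in C^\infty(\R)$ satisfy $\|g^{(m)}\|_\infty\le C^{m+1}A_m$ for all $m\ge0$. If $g^{(m)}(0)=0$ for all $m\ge0$, then $g=0$.
\item \emph{Sublevel estimate} \citep{carbery1999}. If $m\ge1$ and $|g^{(m)}|\ge c$ on an interval, then the part of that interval where $|g|\le t$ has measure at most $C_m(t/c)^{1/m}$.
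\end{itemize}
Set $A_m:=\sup_{t>0}t^me^{-\omega(t)/2}$. This sequence is finite and log-convex, with $A_0=1$. For $r\ge1$, let $\mu\ge0$ be a subgradient of $x\mapsto\omega(e^x)/2$ at $\log r$. Then
\[
\sup_{t>0}t^\mu e^{-\omega(t)/2}=r^\mu e^{-\omega(r)/2}\ge e^{-\omega(1)/2}.
\]
Treating $t<1$ and $t\ge1$ separately gives $A_{\lfloor\mu\rfloor}\le Cr^\mu e^{-\omega(r)/2}$. Hence $\sup_mr^m/A_m\ge e^{\omega(r)/2}/(Cr)$, and \eqref{eq:QA} implies the integral condition of the Denjoy--Carleman theorem.

For $q\in\mathcal{Q}$ and a unit vector $v\in\R^d$, Cauchy--Schwarz gives
\[
\|\partial_v^mq\|_\infty\le(2\pi)^mA_m\sum_je^{\omega(|j|)/2}|c_j(q)|\le(2\pi)^mA_mL\Big(\sum_je^{-\omega(|j|)}\Big)^{1/2}.
\]
Fix $z\in\T$. Since $q\ne0$, it is not identically zero on some line through $z$. The Denjoy--Carleman theorem then provides $v$ and $m\ge0$ with $\partial_v^mq(z)\ne0$.

Because $\sum_j|j|^{2m}e^{-2\omega(|j|)}<\infty$ for all $m$, the set $\mathcal{Q}$ is compact in every $C^m(\T)$. These topologies therefore agree on $\mathcal{Q}$ with that of $\cH$. It follows that $(q,z)$ has a neighborhood $U\times B$ in $\mathcal{Q}\times\T$, with $B$ a ball, such that $|\partial_v^mq'|\ge c>0$ on $B$ for every $q'\in U$.

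If $m\ge1$, applying the sublevel estimate on chords parallel to $v$ gives $|B\cap\{q'\le t\}|\le Ct^{1/m}$. If $m=0$, this set is empty for $t<c$, so its measure is at most $Ct$. Finitely many such neighborhoods cover $\mathcal{Q}\times\T$, and summing their bounds proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We have $\widetilde\nu_n-\Gamma q-P_n\phi_q=\frac12\sum_i(\mathcal{R}^i+\mathcal{D}^i)$. Here $\mathcal{R}^i$ is the remainder \eqref{eq:rem} at $\hat q^i$, and $\mathcal{D}^i:=\frac12(P_n^i-P)(\gamma/\hat q^i-\gamma/q)$ is the drift.

Let $w:=\eta_n/(q+\eta_n)\in(0,1]$. By Lemma~\ref{lem:sublevel},
\[
\|w\|^2\le|\{q\le\eta_n^{1/2}\}|+\eta_n\le C\eta_n^{a/2}.
\]
When \eqref{eq:good} holds for $\hat q^i$,
\[
\|\mathcal{R}^i\|_\cV\le C\eta_n\int\|\gamma\|_\cV\,w\le C\|\Gamma\|_\HS\,\eta_n^{1+a/4}=o(n^{-1/2})
\]
and
\[
nE\big[\|\mathcal{D}^i\|_\cV^2\mid\hat q^i\big]\le C\int\|\gamma\|_\cV^2\frac{(\hat q^i-q)^2}{(\hat q^i)^2}\le C\int\|\gamma\|_\cV^2\,w^2 .
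\]
The last integral tends to zero uniformly in $q$, because $\|\gamma\|_\cV^2$ is integrable, $w\le1$, and $\|w\|\to0$ uniformly. Lemma~\ref{lem:pilot} and Markov's inequality now give the first claim.

For the second, compactness allows us to consider a sequence of distributions in the model whose root densities $q_n$ converge to some $q\in\mathcal{Q}$. For $e\in\cV$ and $g=\Gamma^*e$, the variable $\langle\phi_{q_n},e\rangle_\cV$ equals $g/(2q_n)$ minus a bounded constant. Lindeberg's condition holds because, for each $\delta>0$, Lemma~\ref{lem:sublevel} gives
\[
\int g^21\{|g|>\delta n^{1/2}q_n\}\le\int g^2\big[1\{|g|>\delta n^{1/4}\}+1\{q_n<n^{-1/4}\}\big]\to0 .
\]
For an orthonormal basis $(e_l)$ of $\cV$, the coordinates beyond the $m$th have total variance at most $\sum_{l>m}\|\Gamma^*e_l\|^2/4$. This bound does not depend on $n$ and tends to zero as $m\to\infty$. Hence $n^{1/2}P_n\phi_{q_n}$ converges weakly to $\mathbb{H}_q$, and so does $n^{1/2}(\widetilde\nu_n-\Gamma q_n)$.

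The same tail bound shows that the law of $\mathbb{H}_q$ is weakly continuous in the unit vector $q$. The rank condition gives $\Sigma_q\ne0$, so $\|\mathbb{H}_q\|_\cV$ has a continuous distribution function that is strictly increasing on $(0,\infty)$. Therefore $\zeta(\hat q^1)\to\zeta(q)$ in probability, and the coverage tends to $1-\alpha$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:nqa}}

Until the proof of Corollary~\ref{cor:phi}, we assume that $\omega$ is not quasi-analytic. The first lemma is the classical construction of \citet{ingham1934}.

\begin{lemma}[Cutoff functions]\label{lem:cutoff}
Let $Q\subset\T$ be a closed cube and $z_0\notin Q$. There is a function $\chi$ with $0\le\chi\le1$ and $\|\chi\|_A<\infty$ that equals one on $Q$ and vanishes near $z_0$. In particular, $L_0<\infty$.
\end{lemma}

\begin{proof}
Put $\tilde\omega(t):=\omega(t)+2\log(1+t)$ and $n_l:=\lceil\tilde\omega(2^{l+1})\rceil$. Since \eqref{eq:QA} fails, $\sum_ln_l2^{-l}<\infty$. Consider a sum of independent variables that contains, for each $l\ge l_0$, exactly $n_l$ variables uniform on $[-2^{-l},2^{-l}]$. Given $\delta>0$, this sum lies in $[-\delta,\delta]$ once $l_0$ is large.

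If $2^l\le|j|<2^{l+1}$ with $l\ge l_0$, each variable of level $l$ has $j$th Fourier coefficient at most $1/(2\pi)<1/e$ in modulus. The corresponding coefficient of the sum is thus at most $e^{-\tilde\omega(|j|)}$. The product of $d$ copies of this law therefore has a density $\sigma$, supported in $[-\delta,\delta]^d$, with $\|\sigma\|_A<\infty$ by subadditivity. Take $\chi:=1_{Q'}*\sigma$, where $Q'$ is $Q$ enlarged by $\delta$ on each side and $\delta$ is small.
\end{proof}

Fix $h\ne0$ and a point $z_0$ such that $h$ does not vanish a.e.\ on any neighborhood of $z_0$. Let $\mathcal{S}_0$ be the convex cone of nonnegative functions with finite $\|\cdot\|_\omega$ norm that vanish near $z_0$.

\begin{lemma}[Nearly disjoint bumps]\label{lem:bumps}
Let $Q$ be a closed cube with $z_0\notin Q$, divided into $k=M^d$ equal cells. For all large $M$, there are functions $b_1,\dots,b_k\ge0$ and $\tilde b_1,\dots,\tilde b_k\in\mathcal{S}_0$ such that:
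\begin{enumerate}[label=(\alph*)]
\item the $b_i$ are translates of each other, $b_i$ is supported in cell $i$, $\|b_i\|=1$, and $\int b_i\ge ck^{-1/2}$;
\item $\|\tilde b_i-b_i\|\le k^{-2}$;
\item $\|\sum_i\theta_i\tilde b_i\|_\omega\le W_M|\theta|$ for all $\theta\in\R^k$, where $W_M=CM^s$ for the Sobolev weight and $W_M=Ce^{\omega(C_1M\log M)}$ otherwise.
\end{enumerate}
The constants $c$, $C$ and $C_1$ do not depend on $M$.
\end{lemma}

\begin{proof}
For the Sobolev weight, let $b_i=\tilde b_i$ be normalized rescalings of a fixed nonnegative smooth bump, and put $v:=\sum_i\theta_ib_i$. Disjointness of the supports gives $\|v\|=|\theta|$. It also bounds the Sobolev norm of $v$ of integer order $m\ge s$ by $CM^m|\theta|$. H\"older's inequality for the Fourier coefficients then yields (c).

For a general weight, let $3\tau$ be the side length of a cell, $B:=\lceil1/\tau\rceil$, and $r:=\lceil(2d+2)\log_2M\rceil$. The function
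\[
F(x):=\Big(\frac{\sin\pi Bx}{B\sin\pi x}\Big)^{2r}
\]
is a nonnegative trigonometric polynomial of degree $r(B-1)$, and $F\le4^{-r}$ for $\tau\le|x|\le1/2$. Its Fourier coefficients are bounded by $\int F$, so $1=F(0)\le2rB\int F$. Let $J$ be the product of $d$ copies of $F/\int F$, and let $J^\circ:=J1_{[-\tau,\tau]^d}$. Then $J$ has frequencies $|j|\le C_1M\log M$, and
\[
\|J-J^\circ\|_{L^1}\le2drB4^{-r}=o(k^{-2}).
\]

Let $u_i$ be the $L^2$-normalized indicator of the central cube of side $\tau$ in cell $i$. The function $u_i*J^\circ$ is supported in that cell and has integral at least $\tau^{d/2}/2$. By Cauchy--Schwarz and Young's inequality, its norm $c_M$ lies in $[3^{-d/2}/2,1]$. With $\chi$ from Lemma~\ref{lem:cutoff}, set
\[
b_i:=(u_i*J^\circ)/c_M,\qquad\tilde b_i:=\chi\cdot(u_i*J)/c_M .
\]
Property (a) is immediate. Property (b) follows from $\tilde b_i-b_i=\chi\cdot\{u_i*(J-J^\circ)\}/c_M$. For (c), the function $J*\sum_i\theta_iu_i$ has $L^2$ norm at most $|\theta|$ and frequencies at most $C_1M\log M$, so \eqref{eq:mult} applies.
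\end{proof}

Let $\kappa$ be the probability density on $\R$ proportional to $\{\sin(x/4)/x\}^4$. It has a finite second moment. Its characteristic function $\varphi$ is proportional to the fourfold convolution of $1_{[-1/4,1/4]}$, so it is nonnegative and supported in $[-1,1]$. Since $\varphi(2)=0$,
\[
\pi_t(dx):=(1+t\cos2x)\kappa(x)\,dx,\qquad t\in[0,1],
\]
is a probability measure.

\begin{lemma}[Priors that Poisson counts cannot separate]\label{lem:priors}
If $\xi\sim\pi_t$, then $E|\xi|=\mu_0-t\mu_1$ for constants $\mu_0$ and $\mu_1>0$. For $\Omega\ge2$, let $\mathsf{M}_t$ be the law of a count that is Poisson with mean $\xi^2/\Omega^2$ given $\xi$. Then $\TV(\mathsf{M}_t,\mathsf{M}_0)\le Ce^{-\Omega^2/8}$ for a universal $C$.
\end{lemma}

\begin{proof}
The identity $|x|=\pi^{-1}\int(1-\cos ux)u^{-2}du$ gives
\[
\mu_1=-\int|x|\cos(2x)\kappa(x)\,dx=\pi^{-1}\int\varphi(u-2)u^{-2}du>0 .
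\]

For the second claim, let $p_N(w):=e^{-w^2}w^{2N}/N!$. Then
\[
\TV(\mathsf{M}_t,\mathsf{M}_0)\le\sum_{N\ge0}\Big|\int p_N(x/\Omega)\,\kappa(x)\,e^{2\mathrm{i}x}dx\Big| .
\]
Each integrand is entire and decays on horizontal strips. We may therefore replace $x$ by $x+\mathrm{i}y$ with $y:=\Omega^2/4\ge1$. On this line,
\[
\sum_N\Big|p_N\Big(\frac{x+\mathrm{i}y}{\Omega}\Big)\Big|=e^{2y^2/\Omega^2},\qquad
|\kappa(x+\mathrm{i}y)|\le\frac{Ce^y}{(1+x^2)^2},\qquad
|e^{2\mathrm{i}(x+\mathrm{i}y)}|=e^{-2y}.
\]
The sum is thus at most $Ce^{2y^2/\Omega^2-y}=Ce^{-\Omega^2/8}$.
\end{proof}

Let $\mathcal{S}$ be the $\|\cdot\|_\omega$-closure of $\mathcal{S}_0$, and let $\mathcal{U}:=\{f\in\mathcal{S}:\|f\|_\omega<L\|f\|\}$. This is an open subset of a complete metric space. It is nonempty because $L>L_0$ and both norms are translation invariant. For any nonzero $f\ge0$ in $\cH$, let $P_f$ have root density $f/\|f\|$, and put $\psi(f):=\langle f,h\rangle/\|f\|$.

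\begin{lemma}[Local lower bound]\label{lem:local}
For every nonempty open $\mathcal{O}\subset\mathcal{U}$ and $\delta>0$, there is a $c>0$ such that
\[
\liminf_n\ \inf_{T_n}\sup_{f\in\mathcal{O}}P_f^n\{|T_n-\psi(f)|>c\rho_n\}\ge1-\delta .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the priors.} Pick $f_0\in\mathcal{O}\cap\mathcal{S}_0$. By the Lebesgue differentiation theorem, there is a closed cube $Q$ such that $z_0\notin Q$, $f_0=0$ on $Q$, and $\int_Qh\ne0$. Apply Lemma~\ref{lem:bumps} with
\[
M:=\lfloor c_1(n\log n)^{1/(2s+d)}\rfloor\ \text{ for the Sobolev weight},\qquad M:=\lfloor c_1K_n/\log K_n\rfloor\ \text{ otherwise},
\]
where $c_1>0$ is small. Put $\Delta_n:=\{k/(n\log k)\}^{1/2}$, so that $\Delta_n\asymp\rho_n\to0$. In the first case, $\limsup_nW_M\Delta_n\le Cc_1^{s+d/2}$. In the second, $C_1M\log M\le K_n$ for large $n$, and so $W_M\Delta_n\le C\Delta_n/\varepsilon_n\to0$.

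Let $\Omega:=4(\log k)^{1/2}$ and $\bar n:=2n/\|f_0\|^2$. Under prior $t$, draw $\xi_1,\dots,\xi_k$ independently from $\pi_t$ and set
\[
\theta_i:=\frac{|\xi_i|}{\Omega\,\bar n^{1/2}},\qquad f:=f_0+\sum_i\theta_ib_i,\qquad\tilde f:=f_0+\sum_i\theta_i\tilde b_i .
\]
By the law of large numbers, $|\theta|\le C\Delta_n$ with probability tending to one, where $C$ does not depend on $c_1$. On that event, Lemma~\ref{lem:bumps}(c) gives $\tilde f\in\mathcal{O}$ if $c_1$ is small and $n$ is large. Lemma~\ref{lem:bumps}(b) gives $\|\tilde f-f\|\le k^{-3/2}|\theta|\le C/(kn^{1/2})$. The total variation distance between $n$-fold products is at most $n^{1/2}$ times the Hellinger distance between the factors. Hence, on the same event,
\begin{equation}\label{eq:swap}
\TV(P_f^n,P_{\tilde f}^n)\le C/k,\qquad|\psi(\tilde f)-\psi(f)|=o(\Delta_n).
\end{equation}

\emph{Step 2: the priors separate the functional.} Since $\|f\|^2=\|f_0\|^2+|\theta|^2$,
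\begin{equation}\label{eq:expand}
\psi(f)=\psi(f_0)+\|f_0\|^{-1}\sum_i\theta_i\langle b_i,h\rangle+O(|\theta|^2).
\end{equation}
By Bessel's inequality, the middle term has variance at most $C/(n\log k)=o(\Delta_n^2)$. Its mean is $(\mu_0-t\mu_1)B_n$, where $B_n:=(\Omega\bar n^{1/2}\|f_0\|)^{-1}\sum_i\langle b_i,h\rangle$.

Let $\bar h$ be the function obtained by averaging $h$ over each cell. Then $\|h-\bar h\|_{L^2(Q)}\to0$, so
\[
\sum_i\langle b_i,h\rangle=\sum_i\langle b_i,\bar h\rangle+o(k^{1/2})=\frac{k\int b_1}{|Q|}\int_Qh+o(k^{1/2}).
\]
By Lemma~\ref{lem:bumps}(a), $|B_n|\ge c\Delta_n$ for large $n$. Thus, under prior $t$,
\begin{equation}\label{eq:conc}
\psi(\tilde f)=\psi_{n,t}+o_p(|B_n|),\qquad\psi_{n,t}:=\psi(f_0)+(\mu_0-t\mu_1)B_n .
\end{equation}

\emph{Step 3: the data cannot separate the priors.} Let $\bar P_t$ be the mixture of $P_f^n$ under prior $t$. A Poisson process with intensity $\bar nf^2$ has expected size at least $2n$. It therefore contains at least $n$ points with probability $1-o(1)$, uniformly in $\xi$. On that event, $n$ of its points chosen in random order have law $P_f^n$.

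Outside $Q$, the law of the process does not depend on $\xi$. In cell $i$, it consists of a Poisson number of points, with mean $\xi_i^2/\Omega^2$, drawn from the fixed density $b_i^2$. These pieces are independent under each prior. Lemma~\ref{lem:priors} gives
\[
\TV(\bar P_t,\bar P_0)\le Cke^{-\Omega^2/8}+o(1)=C/k+o(1)\to0 .
\]

\emph{Step 4: conclusion.} Fix an integer $I\ge1/\delta$ and an estimator $T_n$. For $t\in\{1/I,2/I,\dots,1\}$, the events $\{|T_n-\psi_{n,t}|<\mu_1|B_n|/(2I)\}$ are disjoint. One of them has $\bar P_0$-probability at most $1/I$, and hence $\bar P_t$-probability at most $1/I+o(1)$.

Draw $\tilde f$ from that prior and the data from $P_{\tilde f}^n$. By \eqref{eq:swap} and \eqref{eq:conc}, with probability at least $1-1/I-o(1)$ we have both $\tilde f\in\mathcal{O}$ and $|T_n-\psi(\tilde f)|>\mu_1|B_n|/(4I)$. The $o(1)$ term does not depend on $T_n$, and $|B_n|\ge c\rho_n$.
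\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\mathcal{U}_+$ consist of the a.e.\ positive elements of $\mathcal{U}$, so that $P_f\in\cP(\omega,L)$ for $f\in\mathcal{U}_+$. We have $\mathcal{U}_+=\bigcap_{l\ge1}\{f\in\mathcal{U}:|\{f=0\}|<1/l\}$. Each set in this intersection is open, because the measure of the zero set is upper semicontinuous under $L^2$ convergence.

Cover $\T\setminus\{z_0\}$ by countably many closed cubes that avoid $z_0$, and sum their cutoff functions with rapidly decreasing positive coefficients. The result is an a.e.\ positive element of $\mathcal{S}$. Adding small multiples of it shows that $\mathcal{U}_+$ is dense in $\mathcal{U}$.

For a fixed estimator and $x>0$, the map $f\mapsto P_f^n\{|T_n-\psi(f)|>x\}$ is lower semicontinuous on $\mathcal{U}$. Indeed, $P_f^n$ is continuous in total variation and $\psi$ is continuous, so Fatou's lemma applies. The supremum in Lemma~\ref{lem:local} with $\mathcal{O}=\mathcal{U}$ may therefore be restricted to $\mathcal{U}_+$. This proves (i).

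For (ii), define
\[
\mathcal{G}_l:=\bigcup_{n\ge l}\big\{f\in\mathcal{U}:\ P_f^n\{|T_n-\psi(f)|>a_n\rho_n\}>1-1/l\big\}.
\]
Each $\mathcal{G}_l$ is open by lower semicontinuity, and it is dense by Lemma~\ref{lem:local} because $a_n\to0$. By Baire's theorem, $\mathcal{U}_+\cap\bigcap_l\mathcal{G}_l$ contains some $f$. Take $P_0=P_f$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cs}]
Choose a unit vector $e\in\cV$ with $h:=\Gamma^*e\ne0$, and let $T_n$ be the inner product of $e$ with the center of $\mathcal{B}_n$. If $\Gamma q\in\mathcal{B}_n$, then $|T_n-\langle q,h\rangle|$ is at most the radius. Apply Theorem~\ref{thm:lower}(ii) with $a_n=(n^{1/2}\rho_n)^{-1/2}$. At the resulting $P_0$, the radius is below $a_n\rho_n$ with probability tending to one.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:phi}]
Suppose that (ii) holds. With $\hat q=\hat q^1$ and $g:=h\Phi'(\hat q)/(2\hat q)$, use the estimator $\int h\Phi(\hat q)+P_n^1g-\int g\hat q^2$. On \eqref{eq:good} we have $q\le2\hat q$, so its conditional variance is $O(1/n)$. Its conditional bias is
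\[
\int h\{\Phi(\hat q)-\Phi(q)+\Phi'(\hat q)(q-\hat q)\}+\int h\,\Phi'(\hat q)\frac{(\hat q-q)^2}{2\hat q}.
\]
The first term is $O(\eta_n^2)$. If $\Phi'(0)=0$, then $|\Phi'(\hat q)|\le C\hat q$ and the second term is also $O(\eta_n^2)$. If $\omega$ is quasi-analytic, the second term is $o(n^{-1/2})$, as in the proof of Theorem~\ref{thm:upper}. This proves (i).

Now suppose that $\Phi'(0)\ne0$, $\omega$ is not quasi-analytic, and $L>L_0$. Redefine $\psi(f):=\int h\,\Phi(f/\|f\|)$. The proof of Theorem~\ref{thm:lower} used $\psi$ only through its local Lipschitz continuity in $\cH$ and the expansion \eqref{eq:expand}. The former holds because $\Phi'$ is bounded. For the latter, $f/\|f\|$ differs from $f_0/\|f_0\|$ outside $Q$ by $O(|\theta|^2)$ in $L^2$. On $Q$ we use $\Phi(x)=\Phi(0)+\Phi'(0)x+O(x^2)$ and the boundedness of $h$. Thus \eqref{eq:expand} holds with its middle term multiplied by $\Phi'(0)$. The conclusion of Theorem~\ref{thm:lower}(ii) follows for $\psi$, so (i) fails.
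\end{proof}

\subsection{Proofs for Section~\ref{sec:rates}}

Let $\Pi_m$ denote the polynomials in $d$ variables of degree at most $m$. In the next lemma, $\|\cdot\|$ is the norm of $L^2([0,1]^d)$. Given a partition of $[0,1]^d$ into equal subcubes $I_1,\dots,I_D$, define $\Lambda f:=(\|f\|_{L^2(I_l)})_{l\le D}$. This map is $1$-Lipschitz. The lemma rests on the stability of phase retrieval in finite dimensions \citep[cf.][]{cahill2016}, which we verify directly.

\begin{lemma}[Lipschitz reconstruction]\label{lem:recon}
For every $m$ and $d$, there are $D$ and a Lipschitz map $G:\R^D\to L^2([0,1]^d)$ such that $\|G(\Lambda f)-f\|\le C\dist(f,\Pi_m)$ for all nonnegative $f\in L^2([0,1]^d)$.
\end{lemma}

\begin{proof}
On the finite-dimensional space $\Pi_{2m}$, the supremum of the gradient over the unit cube is bounded by a constant times the supremum norm. If the subcubes are small enough, a nonzero element of $\Pi_{2m}$ therefore has no zero in a subcube where its modulus attains its maximum. Fix such a $D$.

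Let $R,S\in\Pi_m$ with $R^2\ne S^2$, and choose $I_l$ on which $R^2-S^2$ has constant sign. Writing $x$ and $y$ for the $l$th entries of $\Lambda R$ and $\Lambda S$,
\[
|x-y|(x+y)=\int_{I_l}|R-S|\,|R+S|\ge c\,\|R-S\|\,\|R+S\| .
\]
The inequality follows from compactness of the unit sphere of $\Pi_m$, since a product of nonzero polynomials cannot vanish on a cube. By the parallelogram law, $\max_\pm\|R\pm S\|\ge(x+y)/\sqrt2$. Consequently,
\[
\big\||R|-|S|\big\|\le\min_\pm\|R\pm S\|\le C|\Lambda R-\Lambda S| .
\]
The left side is zero when $R^2=S^2$. So $\Lambda R\mapsto|R|$ is well defined and Lipschitz on $\Lambda\Pi_m$.

By Kirszbraun's theorem, a Lipschitz map from a subset of a Hilbert space to a Hilbert space extends to the whole space with the same constant. Let $G$ be such an extension. For $f\ge0$ and $R\in\Pi_m$,
\[
\|G(\Lambda f)-f\|\le\|G(\Lambda f)-G(\Lambda R)\|+\big\||R|-f\big\|\le C\|f-R\| .\qedhere
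\]
\end{proof}

The next lemma adapts to Poisson counts the idea of estimating a trigonometric approximation without bias, which \citet{lepski1999} used in Gaussian noise.

\begin{lemma}[Bias reduction for Lipschitz maps]\label{lem:debias}
Let $G$ be a $1$-Lipschitz map from $\R^D$ to a separable Hilbert space, and let $\Omega\ge1$. For $x\in[0,\infty)^D$, let $N_l$ and $N_l'$, $l\le D$, be independent Poisson variables with means $x_l^2$. There is a function $\hat G$ of these counts such that, for every $x$,
\[
\|E\hat G-G(x)\|\le C/\Omega,\qquad E\|\hat G-G(x)\|^2\le Ce^{C\Omega^2},
\]
where $C$ depends only on $D$.
\end{lemma}

\begin{proof}
For an integer $N\ge0$, define
\[
U_N(t):=\sum_{r=0}^N\frac{N!}{(N-r)!}\,\frac{(-t^2)^r}{(2r)!}.
\]
The factorial moments of the Poisson law give $EU_{N_l}(t)=\cos(tx_l)$. Comparing coefficients shows that $U_N''=tU_N'/2-NU_N$. For $N\ge1$, the function $Y:=U_N^2+(U_N')^2/N$ thus satisfies $Y(0)=1$ and $Y'=t(U_N')^2/N\le tY$ for $t\ge0$. Since $U_N$ is even and $U_0=1$,
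\begin{equation}\label{eq:U}
|U_N(t)|\le e^{t^2/4}\qquad\text{for all }N\text{ and }t .
\end{equation}

Let $y_l:=(N_l')^{1/2}$. Since $|y_l-x_l|\le|N_l'-x_l^2|/x_l$ when $x_l>0$, we have $E|y-x|^2\le D$. For $v\in\R^D$, write $v^*:=(|v_1|,\dots,|v_D|)$ and define
\[
F(v):=\{G(v^*)-G(y)\}\,\min\{1,(2-|v^*-y|/\Omega)_+\}.
\]
This function is even in each coordinate, $3$-Lipschitz, and bounded in norm by $2\Omega$. Its support has volume at most $(8\Omega)^D$. Set
\[
\hat G:=G(y)+(2\pi)^{-D}\int_{\R^D}\int_{[-\Omega,\Omega]^D}F(v)\prod_{l=1}^D\varphi(t_l/\Omega)\cos(t_lv_l)\,U_{N_l}(t_l)\,dt\,dv .
\]
By \eqref{eq:U}, the second term has norm at most $C\Omega^{2D+1}e^{D\Omega^2/4}$. This proves the second-moment bound.

Taking the expectation given $y$ replaces $U_{N_l}(t_l)$ by $\cos(t_lx_l)$. Since $F$ is even in $v_l$, we may then replace $\cos(t_lv_l)\cos(t_lx_l)$ by $\cos\{t_l(v_l-x_l)\}$. Fourier inversion gives
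\[
E[\hat G\mid y]=G(y)+\int F(x+\xi/\Omega)\prod_l\kappa(\xi_l)\,d\xi ,
\]
which is within $C/\Omega$ of $G(y)+F(x)$. Finally,
\[
\|G(y)+F(x)-G(x)\|\le|x-y|\,1\{|x-y|>\Omega\}\le|x-y|^2/\Omega ,
\]
and the right side has mean at most $D/\Omega$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sob}]
The lower bound follows from Theorem~\ref{thm:lower}(i) with $h=\Gamma^*e\ne0$ for a unit vector $e$. For the upper bound, it suffices to show that
\begin{equation}\label{eq:goal}
E\langle q_n^\dagger-q,h\rangle^2\le C\|h\|^2\rho_n^2\qquad\text{for all }h\in\cH .
\end{equation}
Indeed, we can then sum over $h=\Gamma^*e_l$ for an orthonormal basis $(e_l)$ of $\cV$.

Let $m:=\lceil s\rceil$ and $M:=\lceil(n\log n)^{1/(2s+d)}\rceil$. Divide $\T$ into $k=M^d$ cubes $Q_i=z_i+[0,1/M]^d$. The part of $q$ with frequencies $|j|>M$ has norm at most $LM^{-s}$. The remaining part has $m$th derivatives of norm at most $CM^{m-s}$. Applying the Poincar\'e inequality $m$ times on each cube yields
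\begin{equation}\label{eq:approx}
\sum_i\inf_{R\in\Pi_m}\|q-R\|_{L^2(Q_i)}^2\le CM^{-2s}.
\end{equation}

First suppose that we observe two independent Poisson processes with intensity $\bar nq^2$, where now $\bar n:=n/4$. Define $f_i(z):=(\bar n/k)^{1/2}q(z_i+z/M)$ on $[0,1]^d$, and take $D$ and $G$ from Lemma~\ref{lem:recon}. The counts in the $D$ subcubes of $Q_i$ have means equal to the squared entries of $\Lambda f_i$. Apply Lemma~\ref{lem:debias}, after dividing $G$ by its Lipschitz constant, to obtain an estimator $\hat G_i$ of $G(\Lambda f_i)$. Define
\[
q_n^\dagger(z_i+z/M):=(k/\bar n)^{1/2}\hat G_i(z).
\]
The two lemmas and \eqref{eq:approx} give
\[
\|Eq_n^\dagger-q\|^2=\bar n^{-1}\sum_i\|E\hat G_i-f_i\|^2\le C\Big(\frac{k}{n\Omega^2}+M^{-2s}\Big).
\]
The $\hat G_i$ are independent, so
\[
\operatorname{var}\langle q_n^\dagger,h\rangle\le\sum_i\|h\|_{L^2(Q_i)}^2\,\frac{Ce^{C\Omega^2}}{\bar n}\le\frac{Ce^{C\Omega^2}\|h\|^2}{n}.
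\]
Choose $\Omega^2=c\log n$ with $c$ so small that $e^{C\Omega^2}\le k^{1/2}$. The squared bias is then $O(\rho_n^2)\|h\|^2$ and the variance is $o(\rho_n^2)\|h\|^2$. This is \eqref{eq:goal} in the Poisson model.

For the original sample, draw independent Poisson variables $n_1$ and $n_2$ with mean $n/4$. If $n_1+n_2\le n$, use the first $n_1$ observations and the next $n_2$ as the two processes. Otherwise return zero. By Chebyshev's inequality, the latter event has probability at most $2/n$, so it adds at most $2\|h\|^2/n$ to the risk. Averaging over $(n_1,n_2)$ removes the randomization and, by Jensen's inequality, preserves \eqref{eq:goal}.
\end{proof}

\end{document}
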